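# The largest augmentation parameter of the weighted Tchebycheff method for random multicriteria knapsack problems

Claude

*Autonomous unpublished manuscript*

*Keywords:* Augmented weighted Tchebycheff norm; Multicriteria knapsack problem; Trade-off; Probabilistic analysis; Phase transition

## Abstract

The augmented weighted Tchebycheff method loses nondominated points when its parameter $\rho$ is too large. The known a priori bounds on $\rho$ are worst-case bounds for integer data, and they tend to zero as the range of the data grows.

We determine the exponent of the largest safe parameter for random knapsack problems with $n$ items, a fixed number $k$ of criteria and right-hand side equal to half the total size. The items are drawn independently from a positive Lipschitz density on the unit cube, and the reference point is the ideal point. With probability tending to one, the largest $\rho$ for which every nondominated point is optimal for some weights is $n^{-\gamma_k+o(1)}$. The exponent is the value of an explicit convex problem in two variables and does not depend on the density. It equals $2k-2$ for two and three criteria, and it is strictly smaller than $2k-2$ for four or more. We also determine the exponents of the largest trade-off and of the number of points lost at $\rho=n^{-\tau}$, $0\le\tau<\gamma_k$. If the data are scaled and rounded to integers in $\{1,\dots,R\}$, then $\rho=n^{-\gamma_k-\varepsilon}$ remains safe with probability tending to one for any $R=R(n)$, and the exponent is optimal when $R\ge n^{2k}$.

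## 1. Introduction

Weighted Tchebycheff scalarizations can generate every nondominated point of a discrete multicriteria problem, but they may also return dominated points. Steuer and Choo [19] removed this defect by adding an $l_1$-term with a factor $\rho>0$. A solver does not notice the term if $\rho$ is very small. If $\rho$ is large, some nondominated points are no longer optimal for any weights.

Dächert, Gorski and Klamroth [9] asked how large $\rho$ may be. For two integer-valued criteria they found the best value that is safe for every possible position of the unknown points. It is approximately the reciprocal of the sum of the side lengths of the search box. They also observed on random knapsack problems that the customary fixed values of $\rho$ lose points, and they named more criteria as a subject for further work.

A guarantee of this kind depends on the resolution of the data, and it gives nothing for real coefficients. This paper determines how large $\rho$ can actually be on random knapsack problems, for any fixed number of criteria, and how many points are lost beyond that value.

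### 1.1. Terminology and definitions

Fix $k\ge2$. The items $(c_i,a_i)\in[0,1]^k\times[0,1]$, $i=1,\dots,n$, are independent with a common density $f$ that is Lipschitz continuous and strictly positive on the closed cube. The coordinates of an item may be correlated. Let $C$ be the matrix with columns $c_i$. We consider

$$\min\ Cx\qquad\text{s.t.}\quad a\cdot x\ge b:=\tfrac12\sum_{i=1}^n a_i,\quad x\in\{0,1\}^n. \tag{1}$$

The test problems of [9] correspond to $k=2$ and uniform data, scaled and rounded to integers.

Let $Z$ be the outcome set, $Z_E$ the nondominated set and $z^I$ the ideal point. A feasible $x$ is *efficient* if $Cx\in Z_E$. We use one reference point $s$ per instance, with $-n\le s_j\le z_j^I$ for all $j$; the ideal point is the main example. For weights $w\ge0$ with $\sum_jw_j=1$, the augmented weighted Tchebycheff problem is

$$\min_{z\in Z}\ \max_j w_j(z_j-s_j)+\rho\sum_j(z_j-s_j). \tag{2}$$

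A nondominated point is *lost* at $\rho$ if it solves (2) for no $w$. Let $M(\rho)$ be the number of lost points, and let $\rho^*=\sup\{\rho>0:M(\rho)=0\}$. The *largest trade-off* $T^*$, in the sense of Geoffrion [12], is the least $T\ge0$ such that

$$\max_j(z_j-z_j')\le T\max_j(z_j'-z_j)\qquad\text{for all }z\in Z_E,\ z'\in Z.$$

We write $L=\ln n$, and "whp" means with probability tending to one as $n\to\infty$. For a random variable, $X=n^{\mu+o(1)}$ means that $\ln X/L\to\mu$ in probability. The symbols $O$, $\Omega$, $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $k$, $f$ and other fixed parameters. Unmarked norms are maximum norms, and $y^-=\max\{-y,0\}$.

### 1.2. Literature review

Steuer and Choo [19] compute a safe parameter from the nondominated set itself. Ralphs et al. [17] report the difficulties caused by a preset parameter. A priori choices for integer-valued criteria are derived in [9], in Dächert [8], and for a modified norm in Holzmann and Smith [14]. Kaliszewski [15] relates the parameter to trade-offs.

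Probabilistic work has concentrated on the size of the nondominated set. Beier and Vöcking [3] proved a polynomial bound on its expectation for two criteria, and Brunsch and Röglin [7] proved $O(n^{2k-2})$ for independent coefficients with bounded densities. Closest to our question are the polynomial separation bounds of Ackermann et al. [1] and Röglin and Teng [18], which allow nondominated sets to be computed from rounded data. To our knowledge, the exponent of $\rho^*$ or $T^*$ has not been determined for problem (1), even for $k=2$.

Several ideas in the proof come from earlier work. The core of items with small reduced cost is central in Goldberg and Marchetti-Spaccamela [13] and Dyer and Frieze [11]. Borst et al. [5] show that subset sums of such items hit prescribed targets. We need a statement of this kind at the exact entropy threshold and uniformly over all multipliers. Our proof of it uses a growth argument of Lueker [16] and the maximum entropy relaxation used by Barvinok and Hartigan [2]. Fractional moments are a standard way to capture transitions like that of Derrida's random energy model [10].

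### 1.3. Goals and outline

For the model of Section 1.1 we prove that

$$\rho^*=n^{-\gamma_k+o(1)},\qquad T^*=n^{\gamma_k+o(1)},\qquad M(n^{-\tau})=n^{\mu_k(\tau)+o(1)}\quad(0\le\tau<\gamma_k),$$

with explicit exponents (Theorem 2.12). We have $\gamma_2=2$ and $\gamma_3=4$, whereas $1.86k-2\le\gamma_k<2k-2$ for $k\ge4$.

The change at $k=4$ can be explained as follows. A point $Cx$ is lost when another solution $x'$ is barely worse in one criterion and clearly better in the others. This is a property of the exchange $x'-x$. A typical exchange between neighboring efficient solutions recurs, on average, for about $n^{k\kappa-1}$ further pairs, where

$$\kappa=\frac54-\frac3\pi=0.2950\ldots$$

For $k\le3$ recurrence is rare. For $k\ge4$ points are lost in clusters, so the first loss occurs at a larger $\rho$ than a count of pairs suggests.

Section 2 defines the exponents, locates the efficient solutions and proves matching bounds on $M(\rho)$. Section 3 treats integer data, and Section 4 concludes.

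## 2. The critical augmentation parameter

### 2.1. The exponents

Let $p(t)=1/(1+e^t)$ and $h(t)=\ln(1+e^{-t})+tp(t)$. The even function $h$ is the entropy of a coin with bias $p(t)$. We have $\int_0^\infty h\,dt=2\int_0^\infty tp\,dt=\pi^2/6$. For $u,v>0$, $\alpha\in\mathbb R$ and $t\ge0$ put

$$G(t)=(1+e^{-2ut/v})^v+2e^{-ut},\qquad F(t)=G(t)\,e^{2utp(t)-\alpha h(t)}.$$

Define $\alpha=\alpha(u,v)$ by

$$\int_0^\infty(F(t)-1)\,dt=0. \tag{3}$$

With $\Gamma(u,v)=k\alpha(u,v)-1-v$, set

$$\gamma_k=\inf_{u>0,\ 0<v\le1}\Gamma(u,v),\qquad \mu_k(\tau)=\inf_{u>0,\ 0<v\le1}\frac{\Gamma(u,v)-\tau}{v}\quad(\tau<\gamma_k). \tag{4}$$

We also need $\psi(t)=e^{-ut}/G(t)$, $q(t)=p(2ut/v)$ and the notation $\langle\phi\rangle=\int_0^\infty\phi F\,dt\big/\int_0^\infty hF\,dt$. Let

$$\iota=\langle\ln F\rangle,\quad \eta_1=\langle-2\psi\ln\psi-(1-2\psi)\ln(1-2\psi)\rangle,\quad \eta_2=\langle(1-2\psi)h(2ut/v)\rangle.$$

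**Lemma 2.1.** *The function $\alpha$ is well defined, smooth and convex. Moreover:*

(a) *$\alpha(u,v)\ge u+0.87/u>1.86$ and $\alpha(u,1)\ge u+1/u$. At $(1,1)$ we have $\alpha=2$ and $F\equiv1$.*

(b) *$\partial_v\alpha=\eta_2$. If $\partial_u\alpha=0$ and $v\le1$, then*

$$\langle t(\psi+(1-2\psi)q-p)\rangle=0,\qquad \iota=\eta_1+v\eta_2-\alpha<0.14. \tag{5}$$

(c) *The gradient of $\alpha$ at $(1,1)$ is $(0,\kappa)$.*

**Proof.** The integrand in (3) and its parameter derivatives decay exponentially. As a function of $\alpha$, the integral has negative derivative and runs from $+\infty$ to $-\infty$. This gives existence and smoothness. The function $v\ln(1+e^{-2ut/v})$ is the perspective of a convex function. Hence $\ln F$ and $F$ are jointly convex in $(\alpha,u,v)$, and the epigraph of $\alpha$ is convex.

For (a), insert $F-1\ge\ln F$ into (3). Use $G\ge1+2e^{-ut}$ and

$$\int_0^\infty\ln(1+2e^{-t})\,dt=-\mathrm{Li}_2(-2)=1.4367\ldots>0.87\,\pi^2/6.$$

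For $v=1$ use $G=(1+e^{-ut})^2$ instead. The values at $(1,1)$ follow by substitution.

Differentiating (3) gives $\partial_v\alpha=\eta_2$ and $\partial_u\alpha=2\langle t(p-\bar p)\rangle$, where $\bar p=\psi+(1-2\psi)q$. The definitions give

$$\ln F=-2\psi\ln\psi-(1-2\psi)\ln(1-2\psi)+v(1-2\psi)h(2ut/v)+2ut(p-\bar p)-\alpha h,$$

which proves the equalities in (5).

Consider two bits that equal $(1,0)$ and $(0,1)$ with probability $\psi$ each, and $(1,1)$ with probability $(1-2\psi)q$. Their joint entropy is the integrand of $\eta_1+\eta_2$. Each bit has bias $\bar p$, so by concavity its entropy is at most $h+t(\bar p-p)$. Thus $\eta_1+\eta_2\le2$, and $\iota\le2-\alpha<0.14$.

By (a), $\partial_u\alpha(1,1)=0$. At $(1,1)$ we have $\psi=p(1-p)$. Substituting $y=p(t)$, $\bar y=1-y$ and using symmetry gives

$$\begin{aligned}\frac{\pi^2}6\eta_2&=-2\int_0^1\frac{y\ln y}{\bar y}\,dy+\frac12\int_0^1\frac{\ln(1-2y\bar y)}{y\bar y}\,dy-\int_0^1\ln(1-2y\bar y)\,dy\\&=\Big(\frac{\pi^2}3-2\Big)-\frac{\pi^2}8-\Big(\frac\pi2-2\Big).\end{aligned}$$

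Hence $\eta_2=\kappa$. □

**Corollary 2.2.** *We have $\gamma_2=2$, $\gamma_3=4$ and $1.86k-2\le\gamma_k<2k-2$ for $k\ge4$. If $\tau<\gamma_k$ and $\tau\le2k-1-k\kappa$, then $\mu_k(\tau)=2k-2-\tau$. This covers all $\tau\le k-1$, and all $\tau<\gamma_k$ when $k\le3$.*

**Proof.** Convexity gives $\Gamma(u,v)\ge2k-2-(k\kappa-1)(1-v)$, with equality to first order at $(1,1)$. Now use $3\kappa<1<4\kappa$ and Lemma 2.1(a). □

### 2.2. Reduced costs and cores

In expectations and densities, $(c,a)$ denotes a generic item. For a *direction* $g\in\mathbb R^k_+$ let

$$m(g)=\mathbb E[a\operatorname{sgn}(a-g\cdot c)].$$

This Lipschitz function tends to $\mathbb Ea$ as $g\to0$ and to $-\mathbb Ea$ as $\|g\|\to\infty$. Fix $K_0$ such that $|m(g)|\ge\mathbb Ea/2$ unless $2/K_0\le\|g\|_1\le K_0/2$. Put

$$\mathcal G=\{g\ge0:1/K_0\le\|g\|_1\le K_0\},\qquad \mathcal K=[1/(4K_0),1/(2K_0)]^k.$$

For $g\in\mathcal G$ and $c\in\mathcal K$ we have $1/(4K_0^2)\le g\cdot c\le1/2$. For $g,\tilde g\in\mathcal G$ we have $|(g-\tilde g)\cdot c|\gtrsim\|g-\tilde g\|$ on half of $\mathcal K$. Taking $a$ in the middle third between $g\cdot c$ and $\tilde g\cdot c$ gives the following property.

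**(P1)** With probability $\gtrsim\|g-\tilde g\|$, the numbers $g\cdot c-a$ and $\tilde g\cdot c-a$ have opposite signs and absolute values $\gtrsim\|g-\tilde g\|$. If $g\le\tilde g$, then $m(g)-m(\tilde g)\gtrsim\|g-\tilde g\|$.

Multipliers $(\theta,\beta)\in\mathbb R^k_+\times\mathbb R$ define *reduced costs* $t_i=\theta\cdot c_i-\beta a_i$, whose density is $O(1/\|\theta\|)$. They are *admissible* if $\theta=\beta g$ with $g\in\mathcal G$ and $\beta\asymp n/L$. Any fixed constants may be used in the last condition. The *core* is $I=\{i:|t_i|\le L^2\}$.

The joint density of $(c_i,t_i)$ is $f(c,g\cdot c-t/\beta)/\beta$. For admissible multipliers this has two consequences.

**(P2)** On $[-L^2,L^2]$ the density of $t_i$ is $(f_g+O(L^3/n))/\beta$, where $f_g=\int f(c,g\cdot c)\,dc\asymp1$. Given such a $t_i$, the density of $c_i$ is $O(1)$ everywhere and $\Omega(1)$ on $\mathcal K$. It is within $O(L^3/n)$ in total variation of a density that depends only on $g$.

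**(P3)** Given all $t_i$, let $d^1,\dots,d^j$ be linearly independent integer vectors supported on $I$. Then $(Cd^1,\dots,Cd^j)$ has density at most $e^{O(j)}$.

To see (P3), choose a nonsingular $j\times j$ minor and condition on the columns of $C$ outside it. The determinant of the minor has absolute value at least one.

We use three standard tools.

**(T1)** Whp, every intersection $S$ of two half-spaces contains $n\mathbb P(S)+O(\sqrt{n\mathbb P(S)L}+L)$ items. This is the relative Vapnik–Chervonenkis inequality [6]. Integrating over the level sets of $a$ shows that $\sum_ia_i\operatorname{sgn}(a_i-g\cdot c_i)=nm(g)+O(\sqrt{nL})$ for all $g$.

**(T2)** For a linear objective on a fixed subset of $\{0,1\}^n$, with independent coefficients of bounded density, the two best solutions differ in value by less than $y$ with probability $O(ny)$ [4]. Conditioning on the other data shows that whp this gap is at least $1/(nL)$ for each criterion of (1).

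**(T3)** Let $Y_1,\dots,Y_N$ be independent, uniformly bounded random vectors with uniformly bounded densities. The density of $N^{-1/2}\sum_i(Y_i-\mathbb EY_i)$ differs uniformly by $o(1)$ from the centered Gaussian density with the same covariance matrix, whose eigenvalues are $\asymp1$. This follows by Fourier inversion, since the characteristic functions are bounded by $\exp(-\Omega(\min\{\|\xi\|^2,1\}))$ and have uniformly bounded square integrals.

An instance is *regular* if the conclusions of (T1) and (T2) hold. On a regular instance with $\|\theta\|\gtrsim n/L$, every unit interval contains $O(L)$ of the $t_i$. Hence

$$\sum_i(1+t_i^2)e^{-|t_i|}=O(L),\quad\text{and the terms with }|t_i|>L^{1/4}\text{ sum to }o(1). \tag{6}$$

The *base solution* $x^0$ selects the items with $t_i<0$. A vector $x\in\{0,1\}^n$ *flips* item $i$ if $x_i\ne x^0_i$. Write $t(A)=\sum_{i\in A}|t_i|$, and define

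$$r(x)=t(\{i:x_i\ne x_i^0\})=t\cdot(x-x^0),\qquad \bar r(x)=r(x)+\beta(a\cdot x-b).$$

For admissible multipliers,

$$\bar r(x')-\bar r(x)=\theta\cdot C(x'-x),\qquad\text{and}\quad \bar r(x)\ge r(x)\ge0\ \text{ for feasible }x. \tag{7}$$

On a regular instance $x$ flips at most $r(x)+O(L)$ items.

Finally, let $\bar x_i=p(t_i)$ and

$$E=\sum_i|t_i|p(|t_i|)=t\cdot(\bar x-x^0),\qquad H=\sum_ih(t_i),\qquad \Lambda=\sum_{j=1}^k\ln(1+\theta_j).$$

Let $E_I$ and $H_I$ be the corresponding sums over the core. For every real $y$,

$$\#\{A\subseteq I:t(A)\le E_I+y\}\le e^{E_I+y}\prod_{i\in I}(1+e^{-|t_i|})=e^{H_I+y}. \tag{8}$$

Equation (3) and (P2) give, for fixed $(u,v)$ and admissible multipliers,

$$\mathbb E\prod_{i\in I}F(|t_i|)=\Big(1+\mathbb E\big[(F(|t_1|)-1)\mathbf 1_{\{|t_1|\le L^2\}}\big]\Big)^n=1+o(1). \tag{9}$$

### 2.3. Location of the efficient solutions

We show that the fractional solution $\bar x$ can be rounded very accurately once its entropy $H$ reaches $\Lambda$. Efficient solutions can therefore be described by multipliers with $H\le\Lambda+1$.

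**Lemma 2.3.** *Fix $d>0$. Let $Y_1,\dots,Y_N$ be independent with densities $\Omega(1)$ on $[-d,d]^k$. Let $S\subseteq[-\ell,\ell]^k$ have volume at least $e^{-\ell}$, where $1\le\ell=o(N)$. With probability $1-e^{-\Omega(N)}$, some sum of $O(\ell)$ distinct $Y_i$ lies in $-S$.*

**Proof.** Some cube $Q$ of side $d$ meets $S$ in volume $e^{-O(\ell)}$. Replace $S$ by $S\cap Q$ and examine the $Y_i$ in order.

While $\operatorname{vol}S<\frac12\operatorname{vol}Q$, the volume of $(S+Y_i)\cap(Q\setminus S)$ has expectation $\Omega(\operatorname{vol}S)$ and is at most $\operatorname{vol}S$. With probability $\Omega(1)$, adding this set to $S$ therefore increases the volume by a constant factor. We accept $Y_i$ and enlarge $S$ in that case.

Next, while the center of $Q$ has norm greater than $d/2$, we accept $Y_i$ if translation by $Y_i$ lowers this norm by at least $d/8$. We then translate both $S$ and $Q$. Finally, when $Q\subseteq[-d,d]^k$, we accept $Y_i$ if $-Y_i\in S$, and stop.

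Every point of the current set is an original point plus a sum of distinct accepted vectors. Only $O(\ell)$ acceptances are needed, and each trial succeeds with conditional probability $\Omega(1)$. A Chernoff bound completes the proof. □

**Lemma 2.4.** *Whp the following holds for all admissible multipliers with $H\ge\Lambda-1$. For every $y$ with $\|y-C\bar x\|\le1$ there is $x\in\{0,1\}^n$ with*

$$|(Cx)_j-y_j|\le\frac1{1+\theta_j}\quad(j=1,\dots,k),\qquad t\cdot(x-\bar x)=O(L^{0.85}).$$

**Proof.** Use nets of mesh $n^{-4}$ for the multipliers and for the relative target $y-Cx^0$. They have polynomial size. It thus suffices to fix a point of each net and to obtain failure probability $e^{-\Omega(L^{1.2})}$ on regular instances. To allow for the mesh, we assume only $H\ge\Lambda-2$ and $\|y-C\bar x\|\le2$, and we halve the tolerances.

Condition on all $t_i$ and let $I_0=\{i:|t_i|\le L^{1/4}\}$. By (6) there is $I_1\subseteq I_0$ with

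$$H_1:=\sum_{i\in I_1}h(t_i)=\Lambda-L^{0.6}+O(1).$$

Flip the items of $I_0$ independently with probabilities $p(|t_i|)$. Let $\mathcal F$ consist of the flip sets $A\subseteq I_1$ for which $t(A)$ is within $L^{0.55}$ of its mean. Each has probability between $e^{-H_1-L^{0.55}}$ and $e^{-H_1+L^{0.55}}$. In particular, $|\mathcal F|\le e^{H_1+L^{0.55}}$.

Associate with $A$ the box with center $\sum_{i\in A}\operatorname{sgn}(t_i)c_i$ and side lengths $1/(1+\theta_j)$. Its volume is $e^{-\Lambda}$. Put $\ell=\lceil L^{0.6}\rceil$. By (P3), the probability that $\ell+1$ members of $\mathcal F$ with affinely independent incidence vectors have a common point in their boxes is at most

$$|\mathcal F|^{\ell+1}e^{O(\ell)-\ell\Lambda}=e^{-\Omega(L^{1.2})}.$$

An affine space of dimension $j$ contains at most $2^j$ binary vectors. Outside this event, no point therefore lies in more than $2^\ell$ boxes.

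Now fix the $c_i$ with $i\in I_0$. By (6) and Chebyshev's inequality, with probability $1-o(1)$ both $t(A)$ and the center are within $L^{0.55}$ of their means. This holds for the random flip set in $I_1$ and for the one in $I_0\setminus I_1$. Fix one such set in $I_0\setminus I_1$. At least $\frac12e^{H_1-L^{0.55}}$ choices remain in $I_1$.

The boxes of the combined flip sets cover a set of volume at least $e^{-O(L^{0.6})}$. By (6), this set lies within $O(L^{0.55})$ of $C(\bar x-x^0)$, whatever the remaining $c_i$ are. We may thus assume that it lies within $O(L^{0.55})$ of the relative target. All combined flip sets have cost $E+O(L^{0.55})$.

By (T1) there are $\Omega(L^{5/4})$ items of each sign with $L^{1/4}<|t_i|\le2L^{1/4}$. Pair items of opposite signs. Flipping a pair adds $c_i-c_{i'}$ to $Cx$. By (P2), these independent vectors have density $\Omega(1)$ near zero. By Lemma 2.3, with failure probability $e^{-\Omega(L^{5/4})}$, flipping $O(L^{0.6})$ pairs moves one of the boxes onto the target. The additional cost is $O(L^{0.85})$. Since $t\cdot(x-\bar x)=r(x)-E$, the lemma follows. □

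A *grid point* is an admissible pair $(\beta g,\beta)$ for which $\beta$ is a power of $1+L^{-2}$, $g\in(nL)^{-1}\mathbb Z^k$ and $|m(g)|\le L/\sqrt n$. Given the other coordinates of $g$, (P1) leaves at most $n^{1/2+o(1)}$ values for the largest one, and each has $1+\theta_j=n^{1+o(1)}$. For every other coordinate, the sum of $1/(1+\theta_j)$ over its values is $n^{o(1)}$. Hence

$$\sum_{\text{grid points}}e^{-\Lambda}\le n^{-1/2+o(1)}. \tag{10}$$

**Lemma 2.5.** *For suitable constants in the definition of admissibility, whp every efficient $x$ can be attached to a grid point with*

$$H\le\Lambda+1,\qquad \bar r(x)\le E+O(L^{0.9})=O(L). \tag{11}$$

*If $x$ minimizes criterion $l$, one can take $\theta_j=0$ for $j\ne l$.*

**Proof.** We first choose a large constant $K_1$. For $g\in\mathcal G$ and $\|\theta\|_1=n/(K_1L)$, (T1) gives $\Omega(K_1L)$ items with $|t_i|\le1$. Thus $H>kL\ge\Lambda$.

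For $g\in\mathcal G$ and $\|\theta\|_1=K_1n/L$, we have $\mathbb Ee^{(9k+15)H}\le e^{O(L/K_1)}\le n$. Hence $\mathbb P(H>L/3)\le n^{-3k-4}$. A net of mesh $n^{-2}$ shows that whp $H\le L/2\le\Lambda$ for all such multipliers.

Let $x$ be efficient, $z=Cx$ and $\zeta=L^{1.9}/n$. Minimize

$$\Phi(\theta,\beta)=\sum_i\ln(1+e^{-t_i})+\theta\cdot z-\beta(b+\zeta)-2\sum_j\ln(1+\theta_j)$$

over $\beta\in\mathbb R$ and $\theta\ge0$ with $n/(K_1L)\le\|\theta\|_1\le K_1n/L$. A minimizer exists because $0<b+\zeta<\sum_ia_i$. It satisfies $a\cdot\bar x=b+\zeta$, so $a\cdot x^0=b+O(L)$ by (6). This forces $\beta>0$, and (T1) gives $m(\theta/\beta)=O(\sqrt{L/n})$. The minimizer is therefore admissible. Moreover,

$$\partial\Phi/\partial\theta_j=z_j-(C\bar x)_j-\frac2{1+\theta_j}.$$

Suppose that $H>\Lambda$. Then $\|\theta\|_1<K_1n/L$, so all these derivatives are nonnegative. Lemma 2.4 with $y=C\bar x$ gives $x'$ with $Cx'<z$. It also gives

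$$\beta\,a\cdot(x'-\bar x)=\theta\cdot C(x'-\bar x)-t\cdot(x'-\bar x)=O(L^{0.85}).$$

As $\beta\zeta\asymp L^{0.9}$, the solution $x'$ is feasible. This contradicts efficiency.

Thus $H\le\Lambda$, and so $\|\theta\|_1>n/(K_1L)$. The radial derivative in $\theta$ is then nonpositive, which gives $\theta\cdot(z-C\bar x)\le2k$. Hence

$$\bar r(x)=E+\theta\cdot(z-C\bar x)+\beta\zeta\le E+O(L^{0.9}).$$

Rounding $g$ and $\beta$ down to the grid changes each $t_i$ by $O(L^{-2}(1+|t_i|))$. By (6) it changes $H$, $E$, $\Lambda$ and $\bar r(x)$ by $o(1)$. For the last assertion, restrict $\theta$ to the $l$-th axis throughout. The solution $x'$ then contradicts minimality in criterion $l$. □

### 2.4. Upper bound on the number of lost points

We work on regular instances that satisfy Lemma 2.5. For a grid point put

$$\sigma_j=\frac{1+\theta_j}n\le1,\qquad \sigma=\prod_j\sigma_j=n^{-k}e^\Lambda\ge n^{-(k-1)-o(1)}.$$

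Small values of $\sigma$ correspond to the boundary of the nondominated set. The weights $w_j$ can be small there, and the next lemma limits this effect.

**Lemma 2.6.** *Let $x$ be efficient, and suppose that $z=Cx$ minimizes no single criterion. For large $n$, the weights $w_j$ proportional to $1/(z_j-s_j)$ satisfy*

$$\frac{\sigma_j}{w_j\sigma_l}\le\frac{L^4}{k\sigma}\qquad(j\ne l). \tag{12}$$

**Proof.** We claim that $z_l-z_l^I\gtrsim n\sigma_j^2/L$ for $j\ne l$. If $\theta_j$ is below a large constant, this follows from (T2).

Otherwise let $(\theta',\beta')$ be the grid point of the minimizer of criterion $l$, with $\theta'_j=0$. The two directions differ by at least $\theta_j/\beta$. By (P1) and (T1), there are $\Omega(\theta_jL)$ items whose two reduced costs have opposite signs and absolute values $\Omega(\theta_j)$. Relative to its own base solution, $x$ flips only $O(L)$ items. Its flip cost for $(\theta',\beta')$ is therefore $\Omega(\theta_j^2L)$. Now (7) and (11) give $\theta'_l(z_l-z^I_l)\gtrsim\theta_j^2L$, which proves the claim.

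Number the criteria so that $\sigma_1\ge\sigma_2\ge\cdots$. Then $\sigma_1\gtrsim1/L$. The claim and $z_j-s_j\le2n$ give $1/w_1\lesssim L^3$ and $1/w_j\lesssim L^3/\sigma_2^2$. This proves (12) for $j=1$. For $j\ne1$, the quotient $\sigma_j/(\sigma_2^2\sigma_l)$ is at most $1/(\sigma_2\sigma_l)$ if $l\ne2$, and at most $1/(\sigma_2\sigma_j)$ if $l=2$. Both bounds are at most $1/\sigma$. □

Fix $\tau\ge0$ and let $\rho=n^{-\tau}$. Call an efficient $x$ *critical* if there are positive numbers $w_j$ satisfying (12) and a feasible $x'$ such that $D=C(x'-x)\ne0$ and

$$w_jD_j\le\rho\sum_{l\ne j}D_l^-\qquad(j=1,\dots,k). \tag{13}$$

Suppose that $Cx$ minimizes no single criterion and is lost at some $\rho'\le\rho$. With the weights of Lemma 2.6, some $x'$ satisfies $\max_jw_jD_j+\rho'\sum_lD_l<0$. Hence $x$ is critical.

**Lemma 2.7.** *Let $x$ be critical, and suppose that $\chi:=L^4\rho/\sigma\le1/L$. Then $\bar r(x')\le E+O(L^{0.9})$, and*

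$$|D_l|\lesssim\frac L{1+\theta_l}\ \text{ for all }l,\qquad 0<D_j\lesssim\frac{\chi L}{1+\theta_j}\ \text{ for some }j. \tag{14}$$

**Proof.** Let $D^*=\max_l(1+\theta_l)D_l^-$. By (12) and (13), $(1+\theta_j)D_j\le\chi D^*$ for all $j$. By (7),

$$0\le\bar r(x')=\bar r(x)+\theta\cdot D\le\bar r(x)+k\chi D^*.$$

It follows that $\theta_lD_l^-\le O(L)+k\chi D^*$. Also, $D_l^-$ is at most the total number of flips of $x$ and $x'$, which is $O(L)+k\chi D^*$. Adding the two bounds gives $D^*=O(L)$. Finally, some $D_j$ is positive because $x$ is efficient. □

**Theorem 2.8.** *If $\tau>\gamma_k$, then whp no solution is critical. If $0\le\tau<\gamma_k$ and $\varepsilon>0$, then whp at most $n^{\mu_k(\tau)+\varepsilon}$ solutions are critical.*

**Proof.** At each grid point it suffices to count solutions on the event that $|I|\le L^4$ and $H_I\le\Lambda+1$. By (11), an attached $x$ flips only core items, has $r(x)\le E_I+O(L^{0.9})$, and satisfies

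$$0\le a\cdot x-b\lesssim L^2/n. \tag{15}$$

We count under these necessary conditions, without conditioning on regularity. Write

$$a\cdot x-b=\tfrac12W+\sum_{i\in I}a_i(x_i-\tfrac12),\qquad W=\sum_{i\notin I}a_i\operatorname{sgn}(-t_i). \tag{16}$$

Given the core and its data, (T3) shows that $W$ falls into any interval of length $1/n$ with probability $O(n^{-3/2})$.

*Grid points with $\chi>1/L$.* These have $\sigma\le n^{-\tau+o(1)}$, so for large $n$ they exist only if $\tau\le k-1$. By (8), (15) and (10), the expected number of solutions counted at them is at most

$$n^{-3/2+o(1)}\sum e^{\Lambda}\le n^{-2+o(1)}\max e^{2\Lambda}\le n^{2k-2-2\tau+o(1)}. \tag{17}$$

By Corollary 2.2 this is at most $n^{\mu_k(\tau)+o(1)}$.

*Grid points with $\chi\le1/L$.* Write the flip sets of $x$ and $x'$ as $A\cup J$ and $B\cup J$, with $A,B,J\subseteq I$ disjoint and $A\cup B\ne\emptyset$. The vector $D$ does not depend on $J$. By Lemma 2.7, $J$ belongs to

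$$\mathcal J_{AB}=\{J\subseteq I\setminus(A\cup B):t(A)+t(B)+2t(J)\le2E_I+O(L^{0.9})\}.$$

If $D$ satisfies (14), let $N_{AB}$ be the number of $J\in\mathcal J_{AB}$ for which (15) holds. Otherwise let $N_{AB}=0$.

Fix $u>0$ and $0<v\le1$. Given the core, $N_{AB}>0$ requires $|W|\lesssim L^4$, which has probability at most $n^{-1/2+o(1)}$. The conditional mean of $N_{AB}$ is at most $|\mathcal J_{AB}|n^{-3/2+o(1)}$. Hölder's inequality gives

$$\mathbb E[N_{AB}^v\mid\text{core}]\le n^{-1/2-v+o(1)}|\mathcal J_{AB}|^v.$$

Given the $t_i$, condition (14) has probability at most $n^{o(1)}\chi e^{-\Lambda}$ by (P3). Furthermore,

$$|\mathcal J_{AB}|\le n^{o(1)}e^{(u/v)(2E_I-t(A)-t(B))}\prod_{i\in I\setminus(A\cup B)}(1+e^{-2u|t_i|/v}).$$

Raise this to the power $v$ and sum. Since $H_I\le\Lambda+1$, we obtain

$$\sum_{A,B}|\mathcal J_{AB}|^v\le n^{o(1)}e^{2uE_I}\prod_{i\in I}G(|t_i|)\le n^{o(1)}e^{\alpha\Lambda}\prod_{i\in I}F(|t_i|).$$

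As $\alpha>1$ and $\sigma\le1$, we have $\chi e^{\alpha\Lambda}\le n^{k\alpha-\tau+o(1)}$. Let $N$ be the sum of all $N_{AB}$ over these grid points. Subadditivity of $y\mapsto y^v$, (9) and (10) yield

$$\mathbb EN^v\le n^{k\alpha-1-v-\tau+o(1)}=n^{\Gamma(u,v)-\tau+o(1)}.$$

Both assertions follow from Markov's inequality and (4). □

### 2.5. Lower bound on the number of lost points

Fix $0\le\tau<\tilde\tau<\gamma_k$ and let $\rho=n^{-\tau}$. By Lemma 2.1(a), the infimum defining $\mu_k(\tilde\tau)$ is attained at some $(u,v)$. We use this pair throughout the section. It satisfies $\partial_u\alpha=0$, so (5) applies. Put

$$e_1=k-1-k\iota,\qquad e_2=k\eta_1-k-\tau,\qquad e_3=k\eta_2-1=\partial_v\Gamma.$$

Optimality gives $ve_3\le\Gamma-\tilde\tau$, with equality if $v<1$. Therefore

$$e_1+e_2=\Gamma-ve_3-\tau>0,\qquad e_1+e_2+e_3=\mu_k(\tilde\tau)+\tilde\tau-\tau>0. \tag{18}$$

We also have

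$$e_1>0,\qquad e_1+e_3>0. \tag{19}$$

The first inequality follows from $\iota<0.14$. For the second, $e_3=\mu_k(\tilde\tau)>0$ if $v<1$. If $v=1$, then $u=1$ and $e_1+e_3=k-2+k\kappa$.

We look for lost points in many well separated directions. Fix a small $\delta>0$ and a large $K$, and let $k'=k-\delta$. Let $\lambda$ run through a regular grid of mesh $\asymp n^{\delta-1}$ in

$$\Big\{\lambda:\sum_j\lambda_j=1,\ \lambda_j\ge1/(2k)\text{ for all }j\Big\},$$

and let $y$ run through $n^{\delta-1/2}\mathbb Z\cap[-K,K]$. By (P1), exactly one positive multiple $g=g(\lambda,y)$ of $\lambda$ satisfies $m(g)=y/\sqrt n$. This gives $N_0\asymp n^{k-1/2-k\delta}$ directions with mutual distances $\gtrsim n^{\delta-1}$. For each of them choose $\beta$ so that

$$\frac{2nf_g}\beta\int_0^\infty hF\,dt=k'L,$$

and put $\theta=\beta g$. These multipliers are admissible, and $\theta_j\asymp n/L$ for every $j$.

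Mark the core items independently. An item goes into $A$ with probability $\psi(|t_i|)$ and into $B$ with the same probability. An item in neither set goes into $J$ with conditional probability $q(|t_i|)$. Let $P$ denote this law.

A triple $(A,B,J)$ of disjoint subsets of $I$ is *typical* if $|I|\le L^4$, $|A|\ge\sqrt L$, $t(B)\le t(A)-1$, and the following equalities hold up to errors of at most $L^{2/3}$:

$$\begin{gathered}H_I=k'L,\qquad t(A\cup J)=E_I,\qquad \sum_{i\in I}\ln F(|t_i|)=k'\iota L,\\ -\ln P(A,B)=k'\eta_1L,\qquad -\ln P(J\mid A,B)=k'\eta_2L.\end{gathered} \tag{20}$$

Typicality depends on the data only through the $|t_i|$. Let $x$ flip $A\cup J$ and let $x'$ flip $B\cup J$. A typical triple is a *witness* if

$$D=C(x'-x)\in Q:=\Big(0,\frac\rho{2n}\Big)\times\Big[-\frac2n,-\frac1n\Big]^{k-1},\qquad 0\le a\cdot x-b\le\frac1n. \tag{21}$$

It is *clean* if no binary $x''\notin\{x,x'\}$ satisfies both $r(x'')\le r(x)+1$ and $\|C(x''-x)\|\le L^3/n$. Note that $r(x)=O(L)$ because $E_I\le H_I$. Such an $x''$ would therefore flip only core items.

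**Lemma 2.9.** *For large $n$, a clean witness gives a nondominated point $Cx$ that is lost at every $\rho'\ge\rho$, and it implies $T^*\ge1/\rho$. On regular instances, different clean witnesses give different points.*

**Proof.** We have $\beta\,a\cdot(x'-x)=\theta\cdot D+t(A)-t(B)\ge1-o(1)$, so $x'$ is feasible.

Suppose that a feasible $x''\ne x$ has $Cx''\le Cx$. Then $x''\ne x'$ since $D_1>0$. By (7), $r(x'')\le\bar r(x)\le r(x)+1$ and $\theta\cdot C(x-x'')=O(L)$. Thus $\|C(x''-x)\|=O(L^2/n)$, and the witness is not clean. So $Cx$ is nondominated and belongs to no other feasible solution.

By (21), $\max_jD_j+\rho'\sum_jD_j<0$ for all $\rho'\ge\rho$. Hence $Cx'$ is better than $Cx$ in (2) for every $w$. The bound on $T^*$ also follows from (21).

Two clean witnesses in the same direction cannot share $x$, since the second solution of one would serve as $x''$ for the other. The base solutions of different directions differ in $\Omega(n^\delta)$ items by (P1) and (T1), whereas $x$ flips at most $L^4$ items. □

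Let $Y_g$ count the typical triples with $D\in Q$, and put $\omega_g=\mathbb EY_g$. Let $X_g$ be the number of witnesses multiplied by $n^{3/2}/(2\omega_g)$. Let $\varphi$ be the centered Gaussian density with variance $\mathbb Ea^2$.

**Lemma 2.10.** *The following estimates hold uniformly over $g=g(\lambda,y)$ and $\tilde g=g(\tilde\lambda,\tilde y)\ne g$.*

(a) *$\omega_g=n^{k'(\eta_1+\eta_2-\iota)-k-\tau+o(1)}$ and $\mathbb EX_g=\varphi(y)+o(1)$. Witnesses that are not clean contribute $o(1)$ to $\mathbb EX_g$.*

(b) *$\mathbb EX_g^2\le n^{3/2+o(1)}\omega_g^{-1}(1+n^{e_2})(1+n^{e_3})$.*

(c) *$\mathbb EX_gX_{\tilde g}\lesssim\|g-\tilde g\|^{-1/2}$. If $\|\lambda-\tilde\lambda\|\ge\varepsilon_0$ for a fixed $\varepsilon_0>0$, then $\mathbb EX_gX_{\tilde g}\le\varphi_{\lambda\tilde\lambda}(y,\tilde y)+o(1)$. Here $\varphi_{\lambda\tilde\lambda}$ is a centered Gaussian density whose covariance eigenvalues are bounded below in terms of $\varepsilon_0$.*

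**Proof.** Consider the items in a fixed region of probability $O(L^3/n)$. On configurations of at most $2L^4$ items, their law has density $1+o(1)$ with respect to a Poisson process of intensity $nf$. We use this Poisson process for all expectations that involve only one or two cores.

(a) By (20), for given $t_i$ the typical triples have at most $n^{k'\eta_1+o(1)}$ different pairs $(A,B)$, each with at most $n^{k'\eta_2+o(1)}$ sets $J$. By (9), (20) and Markov's inequality, a typical triple exists with probability at most $n^{-k'\iota+o(1)}$. By (P3), each has $D\in Q$ with conditional probability $O(n^{-k-\tau})$. This gives the upper bound on $\omega_g$.

For the lower bound, multiply the intensity of the core by $F(|t|)$ and draw the marks from $P$. The likelihood ratio of the new core is $(1+o(1))\prod_IF(|t_i|)$. Each equality in (20) concerns a sum over the marked process. By (5) and the choice of $\beta$, the difference of its two sides has mean $o(1)$ and variance $O(L)$. The variable $t(A)-t(B)$ is symmetric and asymptotically normal with variance $\asymp L$, and $|A|$ is Poisson with mean $\asymp L$. The triple is thus typical with probability at least $1/3$.

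Given the $|t_i|$ and the marks, $D$ is a sum of between $\sqrt L$ and $L^4$ independent vectors $\pm\operatorname{sgn}(t_i)c_i$. By (P2), these have bounded densities and means $O(L^3/n)$. By (T3), the density of $D$ on $Q$ is at least $L^{-O(1)}$. On typical triples,

$$P(A,B,J)\prod_{i\in I}F(|t_i|)=n^{k'(\iota-\eta_1-\eta_2)+o(1)}.$$

Undoing the change of measure gives the lower bound on $\omega_g$.

Given the core, $W$ in (16) has mean $y\sqrt n+O(L^4)$ and variance $n(\mathbb Ea^2+o(1))$. The last condition in (21) asks $W$ to lie in an interval of length $2/n$ within $O(L^4)$ of zero. By (T3) this has probability $2n^{-3/2}(\varphi(y)+o(1))$, which gives $\mathbb EX_g$.

By (8) and (20), there are at most $n^{k'+o(1)}$ vectors $x''$ with $r(x'')\le r(x)+1$. Three distinct binary vectors are never collinear. By (P3), the further condition $\|C(x''-x)\|\le L^3/n$ therefore multiplies our upper bound by $n^{-k+o(1)}$. Witnesses that are not clean contribute at most $n^{-\delta+o(1)}$.

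(b) Condition on the $t_i$ and consider two typical triples, with solutions $(x,x')$ and $(\tilde x,\tilde x')$. Put $d=x'-x$ and $\tilde d=\tilde x'-\tilde x$. We count the second triple for a given first one and apply (P3) to a basis chosen from $d$, $\tilde d$, $\tilde x-x$.

There are at most two choices with $\tilde d=\pm d$. For each of the at most $n^{k'\eta_1+o(1)}$ other choices, the condition $C\tilde d\in Q$ contributes a factor $O(n^{-k-\tau})$.

Given $\tilde d$, at most four vectors $\tilde x$ lie in $x+\operatorname{span}(d,\tilde d)$. For the at most $n^{k'\eta_2+o(1)}$ others, we use the necessary condition $|a\cdot(\tilde x-x)|\le1/n$. Given the $t_i$, it confines $g\cdot C(\tilde x-x)$ to an interval of length $2/n$. Since $\|C(\tilde x-x)\|\le L^4$, it contributes a factor $n^{-1+o(1)}$.

The condition on $W$ for the first witness contributes $O(n^{-3/2})$. The expected number of ordered pairs of witnesses is thus at most $n^{-3/2+o(1)}\omega_g(1+n^{e_2})(1+n^{e_3})$.

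(c) We first show that

$$\mathbb EY_gY_{\tilde g}\le(1+o(1))\,\omega_g\omega_{\tilde g}. \tag{22}$$

An item in both cores has $g\cdot c-a=O(L^3/n)$ and $(g-\tilde g)\cdot c=O(L^3/n)$. The expected number of shared items is therefore $O(L^6n^{-\delta})$. Given the shared items, $Y_g$ and $Y_{\tilde g}$ are independent. The rest of each core is the original process conditioned on an event of probability $1-o(1)$. The case of no shared item thus contributes at most the right side of (22).

Fix $j_0$. Given at most $j_0$ shared items, the upper bound in (a) still holds, because $F$ is bounded and $A$ contains an item that is not shared. The cases of $1,\dots,j_0$ shared items thus contribute at most $n^{-\delta+o(1)}\omega_g\omega_{\tilde g}$. More than $j_0$ shared items occur with probability $O(n^{-\delta j_0})$. Since $Y_g\le n^{O(1)}$ always holds and $\omega_g\ge n^{-O(1)}$, a large $j_0$ gives (22).

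Now condition on the items of both cores. Let $W$ and $\tilde W$ be the sums in (16), taken over the remaining items. Two given triples can be witnesses only if $(W,\tilde W)$ lies in a prescribed square of side $2/n$ within $O(L^4)$ of zero.

Split the remaining items according to whether their two reduced costs have equal or opposite signs. These classes have probabilities $\asymp1$ and $\asymp\|g-\tilde g\|$. Within each class, $a\operatorname{sgn}(-t)$ has a bounded density. For the second class this holds because $g\cdot c$ must be within $O(\|g-\tilde g\|)$ of $a$.

Except with probability $e^{-\Omega(n^\delta)}$, the class sizes are within a factor two of their means. Given the classes, $(W+\tilde W)/2$ and $(W-\tilde W)/2$ are independent sums over the two classes. By (T3), the square has probability $O(n^{-3}\|g-\tilde g\|^{-1/2})$. With (22) this proves the first bound.

Let $\|\lambda-\tilde\lambda\|\ge\varepsilon_0$. By (T3), outside the exceptional event the density of $(W,\tilde W)/\sqrt n$ is within $o(1)$ of a mixture of Gaussian densities with a common Lipschitz constant. The ordinary central limit theorem for this vector therefore holds for densities as well. The mean is $(y,\tilde y)+o(1)$. Up to $o(1)$, the covariance matrix is the one for $y=\tilde y=0$, which depends only on $\lambda$ and $\tilde\lambda$. The square thus has probability $4n^{-3}(\varphi_{\lambda\tilde\lambda}(y,\tilde y)+o(1))$, and (22) gives the second bound. □

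**Theorem 2.11.** *Let $0\le\tau<\gamma_k$ and $\varepsilon>0$. Whp $T^*\ge n^\tau$, and at least $n^{\mu_k(\tau)-\varepsilon}$ points are lost at every $\rho'\ge n^{-\tau}$.*

**Proof.** Let $U$ be the average of $X_g$ over the $N_0$ directions, and put $\varphi_K=\int_{-K}^K\varphi$. By Lemma 2.10(a), $\mathbb EU\to\varphi_K/(2K)$. Moreover,

$$N_0\,\omega_g\,n^{-3/2}=n^{e_1+e_2+e_3+O(\delta)+o(1)}.$$

By Lemma 2.10(b), (18) and (19), the diagonal terms contribute $o(1)$ to $\mathbb EU^2$ when $\delta$ is small enough.

For the other terms use Lemma 2.10(c). We have $\|g-\tilde g\|\gtrsim\max\{\|\lambda-\tilde\lambda\|,n^{\delta-1}\}$, and the grid has dimension $k-1\ge1$. Pairs with $\|\lambda-\tilde\lambda\|<\varepsilon_0$ therefore contribute $O(\sqrt{\varepsilon_0})+o(1)$. For each remaining pair $(\lambda,\tilde\lambda)$, the average over $(y,\tilde y)$ is at most $(2K)^{-2}+o(1)$, by a Riemann sum for a probability density.

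Letting $\varepsilon_0\to0$ gives $\limsup\mathbb EU^2\le(2K)^{-2}$. By Chebyshev's inequality,

$$\limsup_{n\to\infty}\mathbb P\big(U<\tfrac12\mathbb EU\big)\le4(\varphi_K^{-2}-1).$$

Witnesses that are not clean contribute $o(1)$ to $U$ in probability. Outside an event whose probability is arbitrarily small for large $K$, there are thus at least $n^{e_1+e_2+e_3-O(\delta)}$ clean witnesses.

The function $\mu_k$ is concave and finite on $(-\infty,\gamma_k)$, hence continuous. Choose $\tilde\tau$ close to $\tau$ and then $\delta$ small. Equation (18) and Lemma 2.9 complete the proof. □

### 2.6. The optimal parameter

The bounds of the last two sections match.

**Theorem 2.12.** *Let $k\ge2$ be fixed, and let problem (1) and the reference point be as in Section 1.1. Let $\gamma_k$ and $\mu_k$ be given by (4).*

1. *For every $\varepsilon>0$, whp $M(\rho)=0$ for all $0<\rho\le n^{-\gamma_k-\varepsilon}$ and $M(\rho)>0$ for all $\rho\ge n^{-\gamma_k+\varepsilon}$. In particular, $\rho^*=n^{-\gamma_k+o(1)}$.*
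2. *For every fixed $\tau\in[0,\gamma_k)$, $M(n^{-\tau})=n^{\mu_k(\tau)+o(1)}$.*
3. *$T^*=n^{\gamma_k+o(1)}$.*

**Proof.** Theorem 2.11 gives all lower bounds on $M$ and $T^*$.

Apart from the at most $k$ minimizers of single criteria, every point lost at some $\rho\le n^{-\tau}$ comes from a critical solution. Theorem 2.8 thus gives part 2. For part 1, only these minimizers remain. For the minimizer of criterion $l$, take $w_l=1$. By (T2), every other outcome is worse in (2) by at least $1/(nL)-\rho kn$. This is positive because $\gamma_k\ge2$.

If $T^*>n^\tau$, some efficient solution satisfies (13) with all $w_j=1$. These numbers satisfy (12), so the solution is critical. Theorem 2.8 gives part 3. □

For $\tau=0$, estimate (17) counts all efficient solutions, so $M(1)\le|Z_E|\le n^{2k-2+o(1)}$. In the range of Corollary 2.2, the share of lost points is therefore $\rho\,n^{o(1)}$. For two and three criteria this covers every $\tau\in[0,\gamma_k)$. For four or more criteria, no point is lost at some parameters for which $\rho|Z_E|$ is still a positive power of $n$.

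## 3. Integer data

### 3.1. A parameter that does not depend on the range

Let $R=R(n)$ be a positive integer. Replace every coefficient $y$ of the items by $\lceil Ry\rceil$. Let $b$ be half the sum of the new constraint coefficients, and use the ideal point of the new instance as reference point.

**Theorem 3.1.** *For every sequence $R(n)$ and every $\varepsilon>0$, whp no nondominated point of the integer instance is lost at any $0<\rho\le n^{-\gamma_k-\varepsilon}$. If $R\ge n^{2k}$, all of Theorem 2.12 holds for the integer instance.*

**Proof.** We may assume $\varepsilon\le1$. Put $\delta=\varepsilon/3$.

*The case $R\le n^{1+\delta}$.* Here the usual worst-case argument suffices (cf. [9,19]). Let $z\in Z_E$, $y=z-z^I\ne0$ and $V=nR\le n^{2+\delta}$. Every other outcome exceeds $z$ by at least one in some criterion.

For $k\ge3$, take $w_j$ proportional to $1/\max\{y_j,\frac12\}$. Passing to another outcome raises the maximum in (2) by at least $1/(2kV)$ and lowers the sum by at most $kV$. So $\rho<1/(2k^2V^2)$ is safe, and $\gamma_k\ge4$.

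For $k=2$, take $w=(y_2,y_1)/(y_1+y_2)$. If the first criterion increases, the maximum rises by at least $y_2/(2V)$ and the sum falls by at most $y_2$. The other case is symmetric. So $\rho\le1/(2V)$ is safe, and $\gamma_2=2$.

*Upper bounds for $R>n^{1+\delta}$.* Divide the integer data by $R$ and mark the resulting quantities by hats. Rounding changes the probability of an intersection of two half-spaces by $O(1/R)$, so (T1) holds for the rounded items too. A gap below $y$ in (T2) requires some coefficient to lie within $y$ of a threshold determined by the other data. The bound in (T2) therefore becomes $O(n(y+1/R))$, which suffices.

For admissible multipliers, $\hat t_i-t_i=O(n^{-\delta})$. Hence $H$, $E$ and all flip costs of size $O(L)$ change by $o(1)$. Let $\hat p_i=p(\hat t_i)$, and apply Lemma 2.4 with

$$y=Cx^0+\hat C(\hat p-x^0)=C\bar x+o(1).$$

The resulting $x$ has $O(L)$ flips. It satisfies $|(\hat C(x-\hat p))_j|\le(1+o(1))/(1+\theta_j)$ and $\hat t\cdot(x-\hat p)=O(L^{0.85})$. This is all that Lemma 2.5 needs. Lemmas 2.5–2.7 thus hold for the rounded instance.

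In the proof of Theorem 2.8, keep the cores and the $t_i$ of the real data. Two estimates change. First, $\hat D_j>0$ implies $\hat D_j\ge1/R$, while $D=\hat D+O(L/R)$. So (14) for $\hat D$ confines $D$ to a set whose volume is still at most $n^{o(1)}\chi e^{-\Lambda}$. Second, $\hat W$ still falls into an interval of length $1/n$ with probability $O(n^{-3/2})$. Indeed, the Berry–Esseen theorem gives probability $O(n^{-1/2})$ that the sum of all but one term is within distance one of the interval, and the last term contributes a factor $O(1/n)$. The upper bounds of Theorem 2.12 follow.

*Lower bounds for $R\ge n^{2k}$.* Define witnesses by the real data, with every interval in (21) replaced by its middle third. This changes only constant factors in Section 2.5. Rounding changes $D$ by $O(L^4/R)=o(\rho/n)$, since $\tau<2k-2$. It changes every $Cx$ and every $a\cdot x-b$ by $O(n^{-3})$. The inequalities in the proof of Lemma 2.9 therefore remain valid for the rounded instance. □

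### 3.2. Comparison with published computational results

For two criteria and search boxes with sides of order $nR$, the parameter of [9] has order $1/(nR)$. By Theorem 3.1, $\rho=n^{-2-\varepsilon}$ whp leaves every nondominated point optimal for some weights, however large $R$ is.

The experiments in [9, Table 3] use $R=1000$ and $50\le n\le150$. The share of missed points is 6–8% for $\rho=10^{-2}$, 0.5–0.7% for $\rho=10^{-3}$, and at most 0.05% for $\rho=10^{-4}$. This near proportionality to $\rho$ agrees with Theorem 2.12. The comparison is only indicative, since those figures concern small instances and the weights of one particular algorithm.

## 4. Conclusion

For random knapsack problems of the form (1), we determined the exponents of the largest safe augmentation parameter, of the number of points lost at larger parameters, and of the largest trade-off. They are the same for all positive Lipschitz densities. Their form changes between three and four criteria, when a single exchange of items begins to cause many losses.

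The results are asymptotic and leave factors $n^{o(1)}$ undetermined. They concern one reference point per instance, so they do not limit methods that move the reference point or add constraints. A limit distribution for $\rho^*$, the exact exponent for integer ranges below $n^{2k}$, and other feasible sets are not treated here.
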